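# Subexponential randomized algorithms for spherical patches and portfolios of fixed volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling portfolios of a prescribed volatility amounts to sampling from the intersection of a sphere with a $d$-dimensional polytope, a set that is in general non-convex and disconnected. We give randomized algorithms, in real arithmetic, that sample almost uniformly from any such set of positive area and estimate that area. They need no warm start and no isoperimetric assumption. Up to a polynomial in the input size and the inverse accuracy, their costs are as follows.

If the polytope is the convex hull of $N$ given points, the time is $\exp(O(d^{2/3}\log^{1/3}N))$. Under randomized Gap-ETH this is optimal up to the constant in the exponent, both for $N=d^a$ with $a\ge2$ and for $N=2^{d^a}$ with $0<a<1$.

If the polytope is given by $d+k$ inequalities, $k\le d$, the time is $\exp(d^{2/5}k^{3/5}\log^{O(1)}d)$. For long-only portfolios this is $\exp(d^{2/5}\log^{O(1)}d)$. We do not know whether the exponent $2/5$ is optimal.

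## 1 Introduction

We study a problem in computational geometry that comes from empirical finance. Given a polytope $P\subset\mathbb R^d$ and the unit sphere $\mathcal S$, we want to sample uniformly from $\mathcal K=\mathcal S\cap P$ and to estimate its area.

Bachelard, Chalkis, Fisikopoulos and Tsigaridas [2] considered this problem when $P$ is a simplex. They designed two random walks on $\mathcal K$ and proved their convergence, without a rate. They named the bottlenecks of $\mathcal K$ as the main limitation of their method, and proposed general polytopes as a next step. Both points lead to the question that we address: how hard is the problem in the worst case, for any algorithm?

### 1.1 Financial background

The low-volatility anomaly is the observation that riskier stocks do not, on average, earn correspondingly higher returns. The test proposed in [2] compares random portfolios drawn at several levels of variance. The admissible portfolios form a polytope, and a level of variance is the boundary of an ellipsoid.

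The polytope depends on the investor's constraints, whose role is discussed in [3]. With $d+1$ assets:

- Long-only portfolios form a simplex.
- Each bound on a sector or a factor exposure adds at most one facet.
- A 130/30 long–short mandate, $\sum x_i=1$ and $\sum|x_i|\le1.6$, gives exponentially many facets but only $d(d+1)$ vertices.

Thus both few facets and few vertices occur naturally.

### 1.2 Connection to geometry and computational challenges

Convex bodies can be sampled and measured in polynomial time [11], and so can unions of polynomially many of them [6, 15]. Practical methods for simplices cut by hyperplanes and ellipsoids appear in [7].

Beyond convexity there are guarantees for star-shaped bodies with a large kernel [8] and for suitable images of convex bodies [1]. Vempala and Wibisono [22] treat any body with good isoperimetry and volume growth, given a warm start. These hypotheses can fail for $\mathcal K$ and for the part of $P$ outside the ball, which may be disconnected and exponentially small.

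For the regular simplex and a concentric sphere, Chatterjee [9] described the limiting behaviour of the uniform measure and its localization at large radii. For arbitrary polytopes given by inequalities, even deciding whether $\mathcal K$ is empty is NP-hard [5]. We know of no published algorithm with running time $2^{o(d)}$ for a general simplex.

### 1.3 Contributions

We assume that $\mathcal K$ has positive area, work in real arithmetic, and omit polynomial factors.

1. For the convex hull of $N$ points we solve both problems in time $\exp(O(d^{2/3}\log^{1/3}N))$ (Theorem 3).
2. Under randomized Gap-ETH neither can be solved in time $\exp(o(d^{2/3}\log^{1/3}N))$, for $N=d^a$, $a\ge2$, or $N=2^{d^a}$, $0<a<1$ (Theorem 5). This determines their complexity in these ranges, although emptiness can be decided there in polynomial time.
3. For $d+k\le 2d$ inequalities we solve both in time $\exp(d^{2/5}k^{3/5}\log^{O(1)}d)$ (Theorem 4). The case $k=1$ is the problem of [2], for every positive definite covariance matrix.

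Both algorithms exploit the curvature of the sphere. If the polytope is long in some direction, then moving mass slightly in that direction takes it out of the ball at a small cost in volume. If it is short in every direction, a point of it can be located with few bits.

We use several known ideas: Maurey's empirical method [20], sampling from unions [15], independent exponentials at the analytic center [4], and the energy decrement of weak regularity [12]. The Hubbard–Stratonovich transform was combined with enumeration for Ising models in [16]. Subexponential algorithms and Gap-ETH lower bounds for free energies appear in [14].

**Structure of the paper.** Section 2 presents the model and the algorithms, Section 3 the lower bound, and Section 4 the open questions. The proofs are in the Appendix.

## 2 Geometric modeling and algorithms

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B(c,r)$ for a ball, $B=B(0,1)$, and $L$ for the input size. The polytope $P$ is full-dimensional and $d\ge2$.

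To *solve* a set means to sample from its uniform measure within total variation $\varepsilon$, and to estimate its measure within a factor $1\pm\varepsilon$ with probability $3/4$. We count operations on real numbers and do not track rounding. We treat as polynomial-time primitives the singular value decomposition, Gaussian and exponential variates, convex programming [13], and solving a convex body [11].

### 2.1 Geometric modeling

An affine map sends a level set of the variance to $\mathcal S$. The uniform measure on $\mathcal K$ then corresponds to a uniform portfolio conditioned on its variance. We first replace the surface by full-dimensional sets. For a vertex $w$ of $P$ with $|w|>1$, put

$$Q_0=\{x\in P:\langle w,x\rangle\ge1\},\qquad F=|w|^2-1,\qquad \theta=1-F/d^2,$$

$$T=\{x\in Q_0:|x|^2\ge\theta\},\qquad Z=\operatorname{vol}T.$$

**Lemma 1.** *With overhead polynomial in $L$, $1/\varepsilon$ and the number of vertices, solving $\mathcal K$ reduces to solving sets $T$ of this form that satisfy*

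$$\operatorname{vol}Q_0\le2^dZ,\qquad \operatorname{vol}\{x\in Q_0:|x|^2\ge\theta-F/d^2\}\le5Z,\qquad \operatorname{diam}Q_0\le6d\sqrt F. \tag{1}$$

For a polytope $Q\subseteq Q_0$, a point $c$ and a radius $r$, define the *cut*

$$Q(c,r)=\{x\in Q:\ |x|^2-|x-c|^2\ge\theta-r^2\}.$$

The added inequality is linear. Directly from the definition,

$$Q\cap T\cap B(c,r)\subseteq Q(c,r)\subseteq\{|x|^2\ge\theta-r^2\},\qquad Q(c,r)\setminus B(c,r)\subseteq T. \tag{2}$$

A *proposal* consists of a sub-probability density $\pi(x,y)$ and a conditional probability density $\psi(y|x)$, both of which we can sample and evaluate. The auxiliary variable $y$ may be absent. The proposal *covers $x$ at level $\mu$* if $\pi(x,y)\ge\mu\,\psi(y|x)$ with probability at least $1/2$ for $y\sim\psi(\cdot|x)$.

**Lemma 2.** *Suppose that for every guess $\hat Z\ge Z$ we can list $e^{O(H)}$ proposals in time $e^{O(H)}\operatorname{poly}(L,1/\varepsilon)$. Suppose also that, whenever $\hat Z\le5Z$, they cover all but an $\varepsilon$-fraction of $T$ at level $e^{-H}/\hat Z$. Then we can solve $T$ with accuracy $O(\varepsilon)$ in time $e^{O(H)}\operatorname{poly}(L,1/\varepsilon)$.*

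### 2.2 Polytopes with few vertices

If $P$ is the convex hull of $N$ points, then $Q_0$ is the convex hull of at most $N^2$ explicit points, its *generators*. Put $q=\lceil(d/\ln N)^{2/3}\rceil+48^2$.

> **Algorithm 1.** For every generator $a$ and every $R=2^j\sqrt F/d\le12d\sqrt F$, $j\ge0$:
> 1. Set $r=2R/\sqrt q$.
> 2. For each segment between two generators, take an $r/2$-net of its part in $B(a,2R)$.
> 3. For every average $c$ of $q$ net points, repetitions allowed, list the uniform distribution on $Q_0(c,r)$.

**Theorem 3.** *Let $P\subset\mathbb R^d$ be the convex hull of $N$ given points, and let $\mathcal K$ have positive area. Then $\mathcal K$ can be solved in time*
$$\exp\big(O(d^{2/3}\log^{1/3}N)\big)\operatorname{poly}(L,1/\varepsilon).$$

### 2.3 Polytopes with few facets

Let $P$ be given by $d+k$ inequalities. For a large absolute constant $C_0$, set

$$\lambda=\ln d,\qquad \kappa=k+\lceil10\lambda\rceil,\qquad M=\lceil\lambda^{C_0}d^{2/5}\kappa^{3/5}\rceil,\qquad H=\lambda^{C_0}M+2\ln(1/\varepsilon).$$

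**Barrier coordinates.** Let a polytope $Q$ be given by a strictly feasible system of $n\le d+\kappa$ inequalities. Its analytic center $m$ maximizes the product of the slacks. Scale the slacks $s_i$ so that $s_i(m)=1$; then $\sum_is_i\equiv n$. Write

$$z(x)=s(x)-\mathbf 1=A(x-m),\qquad b(x)=-\sum_i\ln s_i(x),\qquad K_t=\{b\le t\}.$$

Let $J$ be a set of $d$ rows maximizing $|\det A_J|$, found among at most $n^\kappa$ candidates. Put

$$\mathcal V=e^n/|\det A_J|,\qquad E=\ln(\mathcal V/\hat Z).$$

We call $E$ the *gap* of $Q$. The *plain proposal* draws the slacks $s_i$, $i\in J$, as independent standard exponentials. Its density on $Q$ is at least $1/\mathcal V$, which suffices when $E<H$.

**The Gaussian proposal.** Now take these data for a cut $Q(c,r)$ with $E\ge H$. Fix a scale $\rho$ and put $\ell=\rho/\sqrt M$.

Lemma 8 in the Appendix provides a matrix $V$ with $VA=\mathrm{Id}$ and short columns $v_i$. Let $I$ index its $\min(n,\lfloor E\rfloor)$ longest columns, and let $W$ be $V$ with those columns set to zero. Let $e_1,\dots,e_d$ be an orthonormal basis of left singular vectors of $W$. Let $\sigma_j$ be the minimum of $\ell$ and the $j$-th singular value, and put $\tau=\sum\sigma_j^2$. For $\beta\ge0$ define

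$$\beta_j=\min(\beta,\sigma_j^{-2}-\ell^{-2}),\qquad 1+u_j=\frac1{1-\beta_j\sigma_j^2},\qquad t_j=\sigma_j^2(1+u_j),\qquad t=\sum_jt_j.$$

Put $\bar\beta=3200E/\rho^2$. Choose the least $\beta\in[0,\bar\beta]$ with $t\ge r^2$, or $\beta=\bar\beta$ if there is none.

The proposal draws $y=\sum y_je_j$ with independent $y_j\sim\mathcal N(0,\beta_j(1+u_j))$ and sets $\xi=W^Ty$. It fails if $\|\xi\|_\infty>1/2$. Otherwise it draws the slacks $s_i$, $i\in J$, as independent exponentials of rates $1-\xi_i$. With $\Phi=\sum\beta_je_je_j^T$, we take $\psi(\cdot|x)=\mathcal N(\Phi(x-c),\Phi)$.

The *tests* of the cut are the unit vectors in the directions $\pm e_j$, $\pm\Phi v_i$ and $\pm\Phi(c-m)$.

**The search.** We describe the list as a sequence of questions about an unknown point $X\in T$.

> **Algorithm 2.** If $Q_0$ has gap below $H$, list its plain proposal and stop. Otherwise start with $Q=Q_0$ and $\rho=6d\sqrt F$.
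> 1. Begin a round by setting $c$ to the analytic center of $Q$.
> 2. Ask for the least multiple $r^2$ of $\rho^2/d$ that exceeds $|X-c|^2$. If $Q(c,r)$ has gap below $H$, list its plain proposal and stop.
> 3. Ask for a test $e$ of $Q(c,r)$ with $\langle e,X-c\rangle>\ell$. If there is one, set $c\leftarrow c+\ell e$ and go to 2.
> 4. If $r^2-\tau>\rho^2/100$, list the Gaussian proposal and stop. Otherwise set $Q\leftarrow Q(c,r)$ and $\rho\leftarrow\rho/2$, and go to 1.

We follow all possible answers with $r\le3d\rho$. We abandon a branch if a cut is not strictly feasible, if a round exceeds $16M$ updates or moves $c$ more than $8\rho$ from its start, or if there are more than $6\lambda$ rounds.

The exponent arises as follows. Once $X$ passes all tests, the relevant tilts $\xi_i$ have size about $\delta=\sqrt{\kappa/M}$. The Gaussian proposal is correct to second order in $\xi$, so it loses about $d\delta^3$ in the exponent. The equation $d\delta^3=M$ gives $M=d^{2/5}\kappa^{3/5}$.

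**Theorem 4.** *Let $P\subset\mathbb R^d$ be a polytope given by $d+k$ inequalities, $1\le k\le d$, and let $\mathcal K$ have positive area. Then $\mathcal K$ can be solved in time*
$$\exp\big(d^{2/5}k^{3/5}\log^{O(1)}d\big)\operatorname{poly}(L,1/\varepsilon).$$

## 3 Lower bound

Randomized Gap-ETH [10, 18] asserts that there is a constant $\gamma>0$ with the following property. For 3-CNF formulas with $n$ variables and $O(n)$ clauses, no randomized algorithm running in time $2^{o(n)}$ distinguishes satisfiable formulas from those in which every assignment violates a $\gamma$-fraction of the clauses.

**Theorem 5.** *Assume randomized Gap-ETH. Let $N=d^a$ with $a\ge2$ fixed, or $N=2^{d^a}$ with $0<a<1$ fixed. For convex hulls of at most $N$ points, no randomized algorithm running in time $\exp(o(d^{2/3}\log^{1/3}N))\operatorname{poly}(L)$ can sample from $\mathcal K$ within total variation $1/4$, or estimate its area within a factor $2$.*

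The reduction produces a rational polytope and a rational ellipsoid. It therefore applies in the bit model or in real arithmetic, whichever the hypothesis is assumed in. The polytope hides a cube of dimension about $d^{2/3}\log^{1/3}N$. Its own vertices are easy to list, but the part of $\mathcal K$ that they reveal can have negligible area.

## 4 Discussion

Bottlenecks and disconnected components do not force exponential time in any of the portfolio models of Section 1.1. However, our algorithms are worst-case results with large hidden factors. They do not replace the walks of [2] in practice.

Theorem 5 does not apply to simplices, and the correct exponent there remains open. It would also be interesting to know whether a natural Markov chain attains the bound of Theorem 3, and what happens under two quadratic constraints, such as volatility and tracking error.

## Appendix A. Proofs

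### A.1 Lemma 1

Almost every $X\in\mathcal K$ is interior to $P$, and so has a vertex $w$ with $\langle w,X\rangle>1$. Hence the patches $\mathcal K_w=\mathcal S\cap Q_0$ cover $\mathcal K$ up to a null set. To solve their union, choose a patch in proportion to its area, sample from it, and accept with probability inverse to the number of patches containing the sample [15]. So we may fix $w$.

For $x\in Q_0$ and $0\le s\le1$,

$$|(1-s)x+sw|^2-1\ge(1-s)^2(|x|^2-1)+s^2F.$$

Let $Y_t=\{x\in Q_0:|x|^2\ge1-tF\}$. Taking $s/(1-s)=\sqrt t$ gives $\operatorname{vol}Y_t\le(1+\sqrt t)^d\operatorname{vol}Y_0$. Also $0\le|x-w|^2\le|x|^2-1+F$, so $Y_1=Q_0$. This proves the first two bounds in (1), and $Z\le e\operatorname{vol}Y_0$.

Let $p$ be the point of $Q_0$ nearest the origin, and let $h=1-|p|^2\le F$. If $h\le0$, the patch is null. Otherwise, for $X\in\mathcal K_w$, the nonnegative numbers $2\langle p,X-p\rangle$ and $|X-p|^2$ sum to $h$. It follows that $\langle X,X-p\rangle\in[h/2,h]$. Consider the collar

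$$\mathcal C=\{p+t(X-p):X\in\mathcal K_w,\ 1-1/(2d^2)\le t\le1\}\subseteq T\cap B.$$

Its volume element is $t^{d-1}\langle X,X-p\rangle\,dt\,dX$. Project a uniform point of $\mathcal C$ from $p$ to $\mathcal S$, and accept with probability $h/(2\langle X,X-p\rangle)\ge1/2$. The result is uniform on $\mathcal K_w$, and the acceptance rate converts $\operatorname{vol}\mathcal C$ into the area. It remains to solve $\mathcal C$.

Put $v_-=\operatorname{vol}(Q_0\cap B)$, $v_+=\operatorname{vol}Y_0$, and $\Gamma=\int_{\mathcal K_w}\langle X,X-p\rangle\,dX$. The function $G(t)=\operatorname{vol}(Q_0\cap(p+t(B-p)))$ is log-concave by Brunn–Minkowski. For $t\ge1$ it satisfies $G(t)-G(1)\le(t^d-1)\Gamma/d$. Hence

$$\ln(G(3d)/v_-)\le3d\,\Gamma/v_-.$$

If $Q_0\subseteq p+3d(B-p)$, then $G(3d)=v_-+v_+$ and $\operatorname{diam}Q_0\le6d\sqrt h$.

Otherwise $p+3d(X-p)\in Q_0$ for some $X\in\mathcal K_w$. Move every $x\in Q_0\cap B$ a fraction $1/d$ of the way to this point, obtaining $x'=p+(1-1/d)(x-p)+3(X-p)$. Either $2\langle p,x'-p\rangle\ge3h/2$ or $|x'-p|\ge(3/\sqrt2-1)\sqrt h>\sqrt h$. In both cases $|x'|>1$. Therefore $v_+\ge v_-/4$ and $G(3d)\ge5v_-/4$.

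Either way,
$$\operatorname{vol}\mathcal C\ge\frac{\Gamma}{4d^2}\ge\frac{\min(v_-,v_+)}{96d^3}.$$

Convex volume estimation certifies that $v_+\ge v_-/8$ or that $v_+<v_-/4$. In the first case, solve $\mathcal C$ by rejection from the convex body $Q_0\cap B$. In the second case all of (1) holds and $Z\le ev_+$, so we solve $\mathcal C$ by rejection from $T$. ∎

### A.2 Lemma 2

Let $\mu=e^{-H}/\hat Z$, and let $S$ be the length of the list. Let $\chi(x)$ be the sum, over all proposals, of the $\psi(\cdot|x)$-probability that $\pi\ge\mu\psi$. Every covered point has $\chi\ge1/2$.

Choose a proposal uniformly and draw $(x,y)$. If $x\in T$ and $\pi\ge\mu\psi$, accept with probability $\mu\psi/(\pi\max(1,2\chi(x)))$. Accepted points have sub-probability density

$$\frac{\mu}{2S}\min(1,2\chi(x))\,\mathbf 1_T(x).$$

Monte Carlo estimation gives $\chi(x)$ to additive error $\varepsilon$ within the time bound, with negligible failure probability. This changes the density by a factor $1\pm O(\varepsilon)$.

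From the acceptance rate, estimate $\int_T\min(1,2\chi)\le Z$ to additive error $\varepsilon\hat Z$. Start with $\hat Z\in[\operatorname{vol}Q_0,2\operatorname{vol}Q_0]$, and halve it until the estimate reaches $\hat Z/4$. For small $\varepsilon$ this cannot happen while $\hat Z>5Z$, and it does happen for $\hat Z\in[Z,2Z]$. By (1) there are $O(d)$ guesses. At the last one, the density above is constant on all but an $\varepsilon$-fraction of $T$, and is no larger elsewhere. ∎

### A.3 Theorem 3

Algorithm 1 lists $N^{O(q)}$ cuts; those of negligible volume may be discarded. We show that every $X\in T$ lies in a listed cut of volume at most $5e^{48d/\sqrt q}Z$. Lemmas 1 and 2, with $H=O(q\ln N+d/\sqrt q)$, then give the theorem.

Let $C_X=\{x\in Q_0:\langle X,x-X\rangle\ge0\}$. Take the least $R=2^j\sqrt F/d$, $j\geq0$, with $C_X\subseteq B(X,R)$. A generator $a$ maximizing $\langle X,\cdot\rangle$ belongs to $C_X$. Thus every vertex of $C_X$ lies in $B(a,2R)$, on a segment between generators.

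Write $X$ as the mean of a distribution on these vertices. The average of $q$ independent draws has mean squared distance at most $R^2/q$ from $X$. Moving the draws to the nets gives a listed $c$ with $|X-c|\le r$. By (2), $X\in Q_0(c,r)$.

If $j=0$, then $r^2\le F/d^2$, and (1) and (2) bound the volume of this cut by $5Z$.

If $j>0$, there is $u\in C_X$ with $R':=|u-X|>R/2$, and then $|u|^2\ge\theta+R'^2$. Put $s=6r/R'\le24/\sqrt q\le1/2$. A point $x\in Q_0(c,r)\cap B(c,r)$ has $|x|^2\ge\theta-r^2$ and $|u-x|\le R'+2r$. Therefore

$$\begin{aligned}|(1-s)x+su|^2&=(1-s)|x|^2+s|u|^2-s(1-s)|u-x|^2\\&\ge\theta-r^2+s^2R'^2-4sR'r-4sr^2\ \ge\ \theta.\end{aligned}$$

So this part of the cut has volume at most $(1-s)^{-d}Z\le e^{48d/\sqrt q}Z$. The rest of the cut lies in $T$. ∎

### A.4 Theorem 4

The vertices of $P$ can be listed in time $e^{O(k\lambda)}\operatorname{poly}(L)$, so it suffices to verify the hypothesis of Lemma 2. Assume $Z\le\hat Z\le5Z$. We may assume that $d$ is large and $H\le d$, since otherwise rejection from $Q_0$ is fast enough by (1).

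We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le\lambda^Cb$ for an absolute constant $C$ independent of $C_0$. We write $a\ll b$ if $a\le\lambda^{-C}b$, where $C$ can be made as large as needed by increasing $C_0$. With $\delta=\sqrt{\kappa/M}$,

$$\delta\ll1,\qquad M\ll H,\qquad d\delta^3\le M,\qquad \delta\sqrt{d\kappa}=\delta^2\sqrt{dM}\le M. \tag{3}$$

#### Three lemmas on polytopes with few facets

**Lemma 6.**

*(a) $K_{\alpha t}-m\subseteq\alpha(K_t-m)$ for $\alpha\ge1$, and $Q-m\subseteq n(K_2-m)$.*

*(b) For a linear functional $\phi$ and $t>0$,*
$$\operatorname{vol}\{x\in Q:\phi(x-m)>2\max_{K_t}\phi(\cdot-m)\}\le\mathcal Ve^{-t+O(\kappa\lambda)}.$$

*(c) Let $E\ge H$, and let primes refer to $Q$ with one more inequality. Then $E'\le E+\kappa+1$ and $K'_{E'}-m\subseteq2(K_E-m)$.*

*Proof.* Part (a) follows from the convexity of $b$ and from $b(m+(x-m)/n)\le-n\ln(1-1/n)\le2$.

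(b) Assume $\phi\neq0$. Let $x^*$ maximize $\phi$ on $K_t$, and put $\mu_i=1/s_i(x^*)$. We may rescale so that $\phi=\nabla b(x^*)$. Then
$$\phi(x-x^*)=n-\sum\mu_is_i(x),\qquad \phi(x^*-m)=\sum\mu_i-n\ge0.$$
Every point of the set in question has $\sum\mu_is_i(x)\le n$. If the set is nonempty, then also $\sum\mu_i\le2n$. Its volume is therefore at most
$$e^n\int_{s_J\ge0}e^{-\sum_J\mu_is_i}dx=\mathcal V\prod_J\mu_i^{-1}\le\mathcal Ve^{-t}(2n)^\kappa.$$

(c) Since $s_i'=s_i/s_i(m')$, we have $e^{E'-E}\le e\prod_Js_i(m')\le e(n/d)^d\le e^{\kappa+1}$. For $x\in K'_{E'}$ we have $\prod_Js'_i(x)\ge e^{-E'-O(\kappa\lambda)}$, and hence $\prod_Js_i(x)\ge e^{-E-O(\kappa\lambda)}$. The slacks of $(x+m)/2$ are at least $\max(1/2,\sqrt{s_i(x)})$. So its barrier value is at most $E/2+O(\kappa\lambda)\le E$. ∎

The next lemma gives lower bounds on volumes. Let $\mathcal L=A\mathbb R^d$ and $\eta=d^{-21}$. The point *associated* with a vector of $\mathbb R^n$ is the $x$ for which $z(x)$ is the orthogonal projection of that vector on $\mathcal L$.

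Let $Y_1,\dots,Y_n$ be independent, with density proportional to $e^{-y}$ on $[y_0,20\lambda]$, where $y_0<1$ solves $y_0e^{-y_0}=20\lambda d^{-20}$. They have mean exactly $1$, variance $1+O(d^{-18})$, and density at most $(1+d^{-18})e^{-y}$.

For $\zeta\in\mathcal L$ with all $\zeta_i\ge-1/2$, put
$$\Xi_i=(1+\zeta_i)(Y_i-1),\qquad b(\zeta)=\sum(\zeta_i-\ln(1+\zeta_i)).$$
Since $\sum\zeta_i=0$, this is the barrier value at the point with $z=\zeta$. Prescribe up to three linear functionals of $\Xi$. Let $\mathcal L_0$ be the subspace of $\mathcal L$ on which they and $\sum\Xi_i/(1+\zeta_i)$ vanish. Let $\mathcal E$ be the event $\operatorname{dist}(\Xi,\mathcal L_0)\le\eta$.

**Lemma 7.**

*(a) $\Pr(\mathcal E)\ge p_0:=e^{-C\kappa\lambda}$ for an absolute constant $C$. On $\mathcal E$, the vector $\zeta+\Xi$ has density at most $2e^{-n+b(\zeta)}$, and its associated point lies in $Q$.*

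*(b) Suppose that, restricted to an event of probability $p$, a random vector has density at most $e^{-n+t}$, lies within $\eta$ of $\mathcal L$, and has its associated point in a set $S$. Then $\operatorname{vol}S\ge p\,\mathcal Ve^{-t-O(\kappa\lambda)}$.*

*In particular, $\operatorname{vol}Q\ge\mathcal Ve^{-O(\kappa\lambda)}$.*

*Proof.* An isotropic log-concave density in $\mathbb R^j$ is at least $2^{-8j}$ on $B(0,1/9)$ [17, Theorem 5.14]. The projection of $\Xi$ on $\mathcal L_0^\perp$ is centered and log-concave, has dimension at most $\kappa+4$, and has covariance $O(n^2)\,\mathrm{Id}$. This gives the probability bound. On $\mathcal E$ we have $|\sum Y_i-n|\le2\sqrt n\,\eta$, which gives the density bound. Finally, $1+\zeta_i+\Xi_i\ge y_0/2\ge\eta$, so the slacks remain nonnegative after projection.

In (b), the vectors within $\eta$ of $\mathcal L$ whose associated point lies in $S$ have Lebesgue measure at least $pe^{n-t}$. This measure is at most $\sqrt{\det A^TA}\,\operatorname{vol}S$. By Cauchy–Binet, $\det A^TA\le n^\kappa(\det A_J)^2$. For the last claim take $\zeta=0$. ∎

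**Lemma 8.** *If $E\ge H$ and $\operatorname{diam}K_E\le20\rho$, then a convex program gives $V$ with $VA=\mathrm{Id}$ and*
$$\sum_{i\in I}|v_i|\,s_i(x)\lesssim\sqrt\kappa\,\rho\qquad\text{for all }x\in K_{2E}\text{ and all index sets with }|I|\le E.$$

*Proof.* Let $\Omega$ be the compact convex set of $\omega\ge0$ for which some $x$ satisfies $s(x)>\omega$ and $-\sum\ln(s_i(x)-\omega_i)\le3E$. For $x$ and $I$ as in the statement, $\Omega$ contains the vector equal to $s_i(x)/2$ on $I$ and zero elsewhere. So it suffices to minimize $\max_{\omega\in\Omega}\sum\omega_i|v_i|$ subject to $VA=\mathrm{Id}$, and to bound the optimum. By the minimax theorem we may fix $\omega$, with a witness $x$.

Let $a_i$ be the rows of $A$. By duality,
$$\inf_{VA=\mathrm{Id}}\sum\omega_i|v_i|=\max\{\operatorname{tr}\Gamma:\ |\Gamma^Ta_i|\le\omega_i\text{ for all }i\}.$$

The polytope $R=\{h:Ah\ge-\omega\}$ has at most $n^\kappa$ vertices. It contains $0$ and satisfies $x+R\subseteq K_{3E}$, so $R\subseteq B(0,60\rho)$.

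Let $\Gamma$ be feasible, let $g$ be a standard Gaussian vector, and put $\mu=\max_{\omega_i>0}|a_i^T\Gamma g|/\omega_i$. Then $\Gamma g\in\mu R$. By the standard bound on Gaussian maxima,
$$\operatorname{tr}\Gamma=\mathbb E\langle g,\Gamma g\rangle\le(\mathbb E\mu^2)^{1/2}\Big(\mathbb E\max_{h\in R}\langle g,h\rangle^2\Big)^{1/2}=O\big(\sqrt\lambda\cdot\rho\sqrt{\kappa\lambda}\big).\qquad∎$$

#### Analysis of one cut

In Lemmas 9–11 all data refer to a cut $Q(c,r)$ such that

$$H\le E=O(d),\qquad K_E\subseteq B(c,10\rho). \tag{4}$$

Lemma 8 with $x=m$ gives

$$\sum_{I}|v_i|\lesssim\sqrt\kappa\rho,\qquad \max_{i\notin I}|v_i|\lesssim\frac{\sqrt\kappa\rho}E,\qquad \tau\lesssim\frac{d\kappa\rho^2}{E^2},\qquad \|V\|\le d^2\rho. \tag{5}$$

From the definitions, $t_j\le\ell^2$, with equality if $\beta_j<\beta$. Also $u_j=\beta_jt_j=O(E/M)$. If $\beta_j>0$, then $\sigma_j$ is the true singular value of $W$. Put

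$$D=\tfrac12\sum_j(u_j-\ln(1+u_j)),\qquad \Lambda=D+\tfrac\beta2(r^2-t),\qquad \nu=\Big(\frac ME+\delta\Big)\rho^2\ll\rho^2.$$

Both terms of $\Lambda$ are nonnegative, and the second vanishes unless $\beta=\bar\beta$.

**Lemma 9.** *Let $X\in Q(c,r)$ satisfy $|X-c|^2\ge r^2-\rho^2/d$ and $\sum_I|v_i||z_i(X)|\lesssim\sqrt\kappa\rho$. Suppose that $\langle e,X-c\rangle\le\ell$ for every test $e$. Then the Gaussian proposal covers $X$ at level $\mathcal V^{-1}\exp(\Lambda-\tilde O(M+\delta E))$.*

*Proof.* Write $p=X-c$, $p_j=\langle p,e_j\rangle$ and $z=z(X)$. Let $y\sim\mathcal N(\Phi p,\Phi)$. With probability at least $1/2$, every $v\in\{v_1,\dots,v_n,c-m\}$ satisfies
$$|\langle y,v\rangle|\le\big(\beta\ell+O(\sqrt{\lambda\beta})\big)|v|\lesssim\frac{E\,|v|}{\rho\sqrt M}.$$
For such $y$, (4) and (5) give $\|\xi\|_\infty\lesssim\delta$ and
$$\langle\xi,z\rangle=\langle y,p\rangle+\langle y,c-m\rangle-\sum_I\langle y,v_i\rangle z_i\ge\langle y,p\rangle-\tilde O(\delta E).$$

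Let $\varphi$ be the density of $y$ under the proposal, on the coordinates with $\beta_j>0$. Then $\pi(X,y)=\varphi(y)|\det A_J|\prod_J(1-\xi_i)e^{-(1-\xi_i)s_i}$. The corresponding factors for $i\notin J$ are at most $3/2$. Inserting them and expanding the logarithms gives
$$\pi(X,y)\ge\varphi(y)\,\mathcal V^{-1}\exp\big(\langle\xi,z\rangle-\tfrac12|\xi|^2-\|\xi\|_3^3-\kappa\big).$$
Here $\|\xi\|_3^3\lesssim d\delta^3\le M$ and $|\xi|^2=\sum\sigma_j^2y_j^2$. Completing the square,
$$\varphi(y)\,e^{\langle y,p\rangle-|\xi|^2/2}=\psi(y|X)\exp\Big(\tfrac12\sum_j\big(\beta_jp_j^2-\ln(1+u_j)\big)\Big).$$
If $\beta_j<\beta$, then $p_j^2\le\ell^2=t_j$. Hence $\sum\beta_jp_j^2\ge\sum u_j+\beta(|p|^2-t)$, and the last exponent is at least $\Lambda-O(1)$. ∎

**Lemma 10.** *In the setting of Lemma 7, suppose that $b(\zeta)\lesssim E+d\delta^2$. Put $o=m+V\zeta-c$, and prescribe the functional $\langle o,V\Xi\rangle$. On $\mathcal E$, outside an event of probability at most $p_0/4$, the point $x$ associated with $\zeta+\Xi$ satisfies*
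$$|x-c|^2\ge|o|^2+\tau-\tilde O(\nu).$$

*Proof.* We use the Hanson–Wright inequality [21]. If $\Xi$ has independent centered coordinates bounded by $K$, then with probability at least $1-2e^{-s}$,
$$|\Xi^TS\Xi-\mathbb E\,\Xi^TS\Xi|\le CK^2(\sqrt s\,\|S\|_F+s\|S\|). \tag{6}$$

On $\mathcal E$, (5) gives $|x-c|^2\ge|o|^2+|V\Xi|^2-O(d^6\eta\rho^2)$, and this error is negligible. It remains to bound $|V\Xi|$.

Let $\Theta$ be the contraction, diagonal in the basis $e_j$, for which $\Theta W$ has singular values $\sigma_j$. Let $G=\{i\notin I:\zeta_i\le1\}$, and condition on the coordinates outside $G$. Their contribution to $\Theta V\Xi$ is a fixed vector. Let $\Pi$ project onto its orthogonal complement. Then $|V\Xi|\ge|\Pi\Theta W\Xi_G|$.

We have $\sum\min(1,|\zeta_i|)=O(\sqrt{d\,b(\zeta)})$. By (5), the mean of $|\Pi\Theta W\Xi_G|^2$ is at least
$$\tau-O(\ell^2)-\tilde O\Big(\frac{\kappa\rho^2}{E^2}\big(\sqrt{dE}+d\delta\big)\Big)\ge\tau-\tilde O(\nu).$$
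Here we used (3) and $E\ge M$, which give $\kappa\sqrt{d/E}\le M$ and $\kappa d\delta/E\le M$.

Apply (6) with $K=40\lambda$ and $s=O(\kappa\lambda)$. The deviation from the mean is $\tilde O(\ell\sqrt{\kappa\tau}+\kappa\ell^2)$, which is $\tilde O(\nu)$ by (3) and (5). ∎

**Lemma 11.**

*(a) If $r^2-\tau\le\rho^2/100$, then $K_E\subseteq B(m,\rho/2)$.*

*(b) Otherwise, the Gaussian proposal covers every $X$ as in Lemma 9 at level $e^{-H}/\hat Z$.*

*Proof.* (a) Let $x_0\in m+\frac12(K_E-m)$ and $\zeta=z(x_0)$. Then $\zeta\ge-1/2$ and $b(\zeta)\le E/2$.

Suppose that $|x_0-c|>\rho/8$. The points supplied by Lemma 10 then lie outside $B(c,r)$, and so in $T$ by (2). Lemma 7 gives $Z\ge\mathcal Ve^{-E/2-O(\kappa\lambda)}$, contradicting $Z\le\mathcal Ve^{-E}$. Thus all such $x_0$, including $m$, lie in $B(c,\rho/8)$. This proves (a).

(b) If $\Lambda\ge2E$, Lemma 9 already suffices. So assume $\Lambda<2E$. Then $D\le2E$ and $0\le r^2-t\le\rho^2/200$. Consequently
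$$\Delta:=t-\tau=\sum\sigma_j^2u_j\ge\rho^2/200.$$
We show that $\delta E\lesssim M$ and $E\le\Lambda+\tilde O(M)$. Together with Lemma 9 and $M\ll H$, these prove (b).

*Step 1: the gap is small.* The terms of $\Delta$ with $u_j\le1$ sum to at most $\tau$. For the others, $\sum u_j=O(E)$ and $\sigma_j^2u_j\le\ell\sigma_j\sqrt{u_j}$. So $\Delta\le\tau+O(\ell\sqrt{\tau E})$. By (5),
$$1\lesssim\frac{d\kappa}{E^2}+\sqrt{\frac{d\kappa}{ME}}.$$
Since $E\ge M$, we get $E\lesssim d\kappa/M=d\delta^2$. Hence $\delta E\lesssim M$ and $E\nu\lesssim M\rho^2$.

*Step 2: a random mean.* Let $\nu'=\lambda^C\nu\ll\rho^2$, where the absolute constant $C$ is large enough to absorb the $\tilde O(\nu)$ errors below. Put $\alpha=(r^2-t+\nu')/\Delta\le2$. For $u_j>0$, let $f_j=W^Te_j/\sigma_j$. These vectors are orthonormal and vanish on $I$. Define
$$U'=(1+\alpha)\sum u_jf_jf_j^T.$$

Let $\zeta\sim\mathcal N(0,U)$ be the Gaussian $\mathcal N(0,U')$ conditioned on $\zeta\in\mathcal L$ and $\langle m-c,V\zeta\rangle=0$. Then $U\preceq U'$, the difference has rank at most $\kappa+1$, and $V\zeta=W\zeta$.

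For $u\geq0$ the function $u-\ln(1+u)$ increases, and its ratio to $u^2$ decreases. Therefore
$$D_U:=\tfrac12\big(\operatorname{tr}U-\ln\det(\mathrm{Id}+U)\big)\le(1+\alpha)^2D\le D+8\alpha E\le\Lambda+\tilde O(M). \tag{7}$$
The last inequality uses $8E/\Delta\le\bar\beta/2$.

Put $R=U(\mathrm{Id}+U)^{-1}$. With probability at least $1/2$, the following three statements hold.

- $\|\zeta\|_\infty\lesssim\delta$. Indeed, $u_j/\sigma_j^2=\beta_j(1+u_j)=O(E^2/(M\rho^2))$, so $U_{ii}\lesssim\delta^2$ by (5).
- $|V\zeta|^2\ge r^2-\tau+\nu'-\tilde O(\nu)$. Indeed, $\|WU'W^T\|\le3\ell^2$, so the mean is at least $(1+\alpha)\Delta-3(\kappa+1)\ell^2$. The variance is $O(\ell^2\tau E/M)\lesssim\rho^4d\delta^2/(EM)\le\rho^4\delta M/E\le\nu^2$, since $d\delta\le M^2$.
- $\zeta^TR\zeta\le\operatorname{tr}RU+\tilde O(M)$. Indeed, its variance is $O(\sum u_j^2)=O(E^2/M)\lesssim M^2$.

*Step 3: the volume of $T$.* Given such a $\zeta$, draw $\Xi$ as in Lemma 7, prescribing $\langle o,V\Xi\rangle$, $\langle\zeta,\Xi\rangle$ and $\langle R\zeta,\Xi\rangle$. Put $\mathbf z=\zeta+\Xi$.

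We have $\|R\|\le1$ and $\operatorname{tr}R\lesssim d\delta^2$. By (6) and (3), outside an event of probability $p_0/4$,
$$\Xi^TR\Xi\le\operatorname{tr}R+\tilde O(d\delta^3+\delta\sqrt{d\kappa}+\kappa)=\operatorname{tr}R+\tilde O(M).$$

Now apply Lemma 10, noting that $|o|\ge|V\zeta|$. On an event $\mathcal G$ of total probability at least $p_0/4$, the point associated with $\mathbf z$ lies in $T$, and
$$\mathbf z^TR\mathbf z\le\operatorname{tr}RU+\operatorname{tr}R+\tilde O(M)=\operatorname{tr}U+\tilde O(M).$$
On $\mathcal G$ we also have
$$b(\zeta)\le\tfrac12|\zeta|^2+\tilde O(d\delta^3)\le\langle\zeta,\mathbf z\rangle-\tfrac12|\zeta|^2+\tilde O(M).$$

By Lemma 7(a), the density of $\mathbf z$ restricted to $\mathcal G$ is thus at most
$$e^{-n+\tilde O(M)}\,\mathbb E_\zeta e^{\langle\zeta,\mathbf z\rangle-|\zeta|^2/2}=e^{-n+\tilde O(M)}\frac{e^{\mathbf z^TR\mathbf z/2}}{\sqrt{\det(\mathrm{Id}+U)}}\le e^{-n+D_U+\tilde O(M)}.$$
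Lemma 7(b) gives $Z\ge\mathcal Ve^{-D_U-\tilde O(M)}$. By (7), $E\le\Lambda+\tilde O(M)$. ∎

#### Analysis of the search

*Size and invariants.* Each question has $d^{O(1)}$ answers, so the search tree has $e^{O(M\lambda^2)}$ nodes. Each polytope in it has at most $d+\kappa$ inequalities. By (1) and Lemma 7, the initial gap is $O(d)$. By Lemma 6(c), so are all later gaps.

We claim that every round starts with $E\ge H$ and $K_E\subseteq B(m,\rho)$, where these data now refer to $Q$. This holds initially by (1). Within a round, Lemma 6(c) and $|c-m|\le8\rho$ give (4) for every cut of gap at least $H$. Lemma 11(a) then gives the claim for the next round.

*Exceptional points.* We remove two kinds of sets from $T$.

- For every $c$ produced in a round, including by an update that causes abandonment, remove $\{x\in Q:\langle x-m,c-m\rangle>4\rho|c-m|\}$.
- For every cut of gap $E'\ge H$, remove its points at which $\sum_I|v_i|z_i$ exceeds twice the maximum of this function on $K'_{2E'}$.

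By Lemma 6(a,b), each set has volume at most $\hat Ze^{-H+O(\kappa\lambda)}$. Their union has volume at most $\varepsilon Z$. We also remove the boundaries of all polytopes in the tree.

*True answers.* Follow the true answers for a remaining $X\in T$. By (2), $X$ lies in every cut along the way, and it satisfies the new inequality strictly. Each update lowers $|X-c|^2$ by at least $\ell^2$. So after $j$ updates in a round,
$$j\ell^2+|c-m|^2\le2\langle X-m,c-m\rangle\le8\rho|c-m|.$$
Hence $|c-m|\le8\rho$ and $j\le16M$. Lemma 6(a) gives $|X-c|\le|X-m|\le2d\rho$, so $r\le3d\rho$.

Within $6\lambda$ rounds we would reach $\rho\le\sqrt F/(3d^2)$. At that scale, (1) and (2) bound the volume of the cut by $5Z$. By Lemma 7 its gap is then below $H$, and the search stops.

Thus the branch is never abandoned. If it stops in step 2, the plain proposal covers $X$ at level $e^{-H}/\hat Z$. If it stops in step 4, then $|z_i|\le z_i+2$, Lemma 8, and the second kind of removal give $\sum_I|v_i||z_i(X)|\lesssim\sqrt\kappa\rho$. So Lemma 11(b) covers $X$ at the same level. Lemmas 1 and 2 complete the proof. ∎

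### A.5 Theorem 5

Expander degree reduction and gadget reductions of linear size [19] give the following consequence of Gap-ETH. For some $\gamma_0>0$, the maximum cut of a bounded-degree graph on $K$ vertices cannot be approximated to additive error $\gamma_0K$ in time $2^{o(K)}$.

For such a graph, put
$$\|u\|^2=|u|^2+\sum_{ij\text{ an edge}}(u_i-u_j)^2.$$
Then $|u|\le\|u\|=O(|u|)$, and the maximum of $\|u\|^2$ on $[-1,1]^K$ is $K$ plus four times the maximum cut. So, for some constant $\gamma>0$ and a given rational $c=\Theta(\sqrt K)$, it is equally hard to distinguish

$$\text{YES: }\max_{[-1,1]^K}\|u\|\ge(1+\gamma)c\qquad\text{from}\qquad\text{NO: }\max_{[-1,1]^K}\|u\|\le(1-\gamma)c.$$

**The instance.** Let $C$ be a large constant. Take the least $d_0$ for which $b=\lfloor\frac14\log_2N(d_0)\rfloor$ satisfies $d_0^2b\ge2C^2K^3$. Then $b=o(K)$ and $K=o(d_0)$. Add isolated vertices so that $K=gb$ for an integer $g$. Put $h=\lceil(d_0+1)/g\rceil$ and $d=gh-1$. For large $K$,

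$$d/\sqrt g\ge CK,\qquad d^{2/3}\log^{1/3}N(d)=O(K),\qquad g\to\infty. \tag{8}$$

Split the coordinates of $x\in\mathbb R^K$ into $g$ groups of size $b$, and let $l(j)$ be the group of $j$. Let $y$ range over the standard simplex with $g$ groups of $h-b$ coordinates, and let $\mu_l$ be the sum of its $l$-th group. Define

$$P=\{(x,y):\ |x_j|\le g\mu_{l(j)}\text{ for all }j\}.$$

This polytope has dimension $d$. At a vertex, $y$ is a unit vector, and $x$ has entries $\pm g$ on the corresponding group and zero elsewhere. So there are at most $(d+1)2^b\le N(d)$ vertices.

Let $y'$ be $y$ without its last coordinate. Take the ellipsoid $\|x\|^2+|y'|^2=c^2$, and map it linearly to $\mathcal S$.

**The area.** For fixed $y$, let $R_y$ be the box of admissible $x$, and let $c_y^2=c^2-|y'|^2$. Let $C_y\subseteq R_y$ be the union of the segments from $0$ to the points of $R_y$ with $\|x\|=c_y$. In polar coordinates, the area of the part of $\mathcal K$ above a set $S$ of values of $y$ is an explicit constant times

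$$\mathcal A(S)=\mathbb E\Big[\mathbf 1_S(y)\,\frac K{2c_y^2}\,\frac{\operatorname{vol}C_y}{\operatorname{vol}R_y}\Big].$$

The expectation is over a uniform point of $P$, and $K/(2c_y^2)=\Theta(1)$.

**Unbalanced points.** Fix a small constant $\gamma'>0$. Call $y$ *balanced* if $|g\mu-\mathbf 1|\le\gamma'\sqrt g$.

Under the uniform measure on $P$, $\mu_l=G_l/\sum G_i$ in distribution, with independent $G_l\sim\mathrm{Gamma}(h)$. Put $Y=G/h-\mathbf 1$. If $|Y|\le\gamma'\sqrt g/2$, then $y$ is balanced. Every unit vector $v$ satisfies $\mathbb Ee^{h\langle v,Y\rangle/2}\le e^{h/4}$. A $1/2$-net of the sphere therefore gives $\Pr(|Y|\ge s)\le5^ge^{h/4-hs/4}$. By (8),

$$\Pr(y\text{ is unbalanced})\le5^ge^{-\gamma'CK/16}. \tag{9}$$

Up to a constant factor, this also bounds $\mathcal A(\text{unbalanced})$.

**Balanced points.** Write $x_j=g\mu_{l(j)}u_j$ with $u\in[-1,1]^K$. For balanced $y$ we have $|x-u|\le\gamma'\sqrt K$, so $\|x-u\|\le\gamma c/4$ when $\gamma'$ is small.

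In a NO instance, this gives $\|x\|<c_y$ throughout $R_y$. So $\mathcal K$ has no balanced point.

In a YES instance, every $u$ in the cube within $\ell_\infty$-distance $\gamma'$ of an optimal vertex gives $c<\|x\|=O(c)$. These $x$ fill a fraction $(\gamma'/2)^K$ of $R_y$, and after scaling by a fixed constant they lie in $C_y$. Hence $\mathcal A(\text{balanced})\ge e^{-C_1K}$, with $C_1$ independent of $C$.

**Conclusion.** Choose $C$ so large that (9) is below $e^{-(C_1+1)K}$. The normalized areas of YES and NO instances then differ by a factor $e^{\Omega(K)}$, so an estimate within a factor $2$ distinguishes them.

In a YES instance, a sampler returns a balanced point of $\mathcal K$ with probability at least $3/4-o(1)$. Such a point gives $u\in[-1,1]^K$ with $\|u\|>(1-\gamma)c$, which we can check and which cannot exist in a NO instance. We stop the sampler at its time bound.

The instance has size $\operatorname{poly}(N)=2^{o(K)}$. By (8), either algorithm would decide the gap problem in time $2^{o(K)}$, a contradiction. ∎
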